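# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE TOTALLY RELAXED SUBGRADIENT EXTRAGRADIENT SCHEME IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole, Abass and Mewomo stated a strong convergence theorem for a totally relaxed subgradient extragradient scheme for strongly pseudomonotone equilibrium problems and fixed point problems in a 2-uniformly convex, uniformly smooth Banach space. As printed, the theorem is false. One formula is misprinted, and the proof uses three conditions missing from the statement: a positive lower bound on the step sizes, an upper bound on the step-size parameter, and a pseudomonotonicity inequality at possibly infeasible iterates. We show by examples that none of the three can be omitted. With the formula corrected and these conditions included, we give a short proof that uses no weak convergence and dispenses with most of the original parameter restrictions. We also prove convergence for Lipschitz subgradients and Lipschitz constraint gradients, given a Slater point and a sufficiently small initial step.

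*Key words and phrases.* Equilibrium problem, strong pseudomonotonicity, subgradient extragradient method, quasi-$\phi$-nonexpansive mapping, Banach space.

2020 *Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H09, 65K15.

## 1. Introduction

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $f:E\times E\to\mathbb R\cup\{+\infty\}$ be an equilibrium bifunction, so that $f(x,x)=0$. The Equilibrium Problem (EP) [2] asks for a point $p\in C$ with

$$f(p,y)\ge 0\quad\text{for all } y\in C. \tag{1.1}$$

Its solutions form the set $Sol(C,f)$. Given also a mapping $S$ with fixed point set $F(S)$, we seek a point of $\Gamma=Sol(C,f)\cap F(S)$.

Censor et al. [3] replaced the second projection of the extragradient method by a projection onto a half-space. For $C$ given by finitely many convex inequalities, He et al. [5] relaxed the first projection too, by linearizing the constraints. Jolaoso et al. [6] studied this totally relaxed method for variational inequalities in Banach spaces.

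In 2025, Oyewole et al. [9] adapted the method to (1.1), with an inertial step, a Halpern step and the step-size rule of [13]. Their main result, [9, Theorem 3.5], asserts strong convergence to the generalized projection of the anchor point onto $\Gamma$. The proof shows that several residuals vanish, identifies weak cluster points, and treats two cases using sequence lemmas of Xu and Maingé. We know of no other proof and no published correction.

That theorem cannot be proved literally as printed, because it is false (Examples 3.8–3.11). We prove the statement that the published proof addresses. It has the update formula used in that proof, together with three conditions that the proof uses but the theorem omits (Assumption 3.2). Deleting any one of the three makes the statement false again.

The simplification comes from the term contributed by strong pseudomonotonicity, which appears in [9, (3.8)] and is then discarded. If it is kept, each extragradient step lowers the Lyapunov functional by a fixed multiple of the squared distance to the solution. A single upper limit then finishes the proof.

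Keeping this term is the usual route to linear rates in Hilbert spaces. The closest arguments we know are those of Khanh and Vuong [7] and Thong and Vuong [11]. Our Lemma 3.4 is the standard extragradient estimate (compare [3, 8, 9]), which we prove in full. What we add is the short passage from this estimate to convergence of the whole scheme in a Banach space, the counterexamples, and Theorem 4.2.

Section 2 fixes notation. Section 3 contains the proof, followed by the examples. Section 4 gives convergence criteria that involve no hypothesis on the iterates, and Section 5 concludes.

## 2. Preliminaries

From now on $E$ is smooth and 2-uniformly convex, hence reflexive and strictly convex. The normalized duality mapping $J:E\to E^*$ is then a bijection. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The Lyapunov functional is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle .$$

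The second expression shows that $\phi(x,y)\to0$ as $y\to x$. By Xu's characterization of 2-uniform convexity [12], there is a constant $\nu>0$ such that

$$\phi(x,y)\ge\nu\|x-y\|^2\quad\text{for all }x,y\in E. \tag{2.1}$$

In a Hilbert space we take $\nu=1$. Expanding the definition of $\phi$ gives

$$\phi(x,y)+\phi(y,z)-\phi(x,z)=2\langle x-y,Jz-Jy\rangle . \tag{2.2}$$

Since $\phi(x,J^{-1}\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$ is convex in $\xi$, we have, for $t\in[0,1]$,

$$\phi\big(x,J^{-1}(tJy+(1-t)Jz)\big)\le t\phi(x,y)+(1-t)\phi(x,z). \tag{2.3}$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$ (see [1]). The first-order optimality condition says that, for $q\in K$,

$$q=\Pi_Kx\iff\langle y-q,Jx-Jq\rangle\le0\quad\text{for all }y\in K. \tag{2.4}$$

A mapping $S$ is *quasi-$\phi$-nonexpansive* if $F(S)\neq\emptyset$ and $\phi(q,Sx)\le\phi(q,x)$ for all $q\in F(S)$ and all $x$. For $\gamma>0$, the bifunction $f$ is *strongly $\gamma$-pseudomonotone on $C$* if

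$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2\qquad(x,y\in C).$$

We write $g(x)$ for a chosen subgradient of $f(x,\cdot)$ at $x$. Since $f(x,x)=0$,

$$\langle y-x,g(x)\rangle\le f(x,y)\quad\text{for all }y. \tag{2.5}$$

## 3. Main Result

**Statement 3.1.** The space $E$ is smooth and 2-uniformly convex, and
$$C=\{x\in E:h_i(x)\le0,\ i=1,\dots,m\},$$
where each $h_i:E\to\mathbb R$ is convex, lower semicontinuous and Gâteaux differentiable. The bifunction $f$ is strongly $\gamma$-pseudomonotone on $C$, the mapping $S$ is quasi-$\phi$-nonexpansive, and $\Gamma\ne\emptyset$.

Fix $p\in\Gamma$. Strong pseudomonotonicity and (1.1) give

$$f(x,p)\le-\gamma\|x-p\|^2\quad\text{for all }x\in C. \tag{3.1}$$

Hence no $x\neq p$ solves (1.1). Thus $\Gamma=\{p\}$ and $\Pi_\Gamma u=p$ for every $u$.

**Assumption 3.2.** The quantities in Algorithm 3.3 below satisfy:

- **C1.** $\inf_n\beta_n>0$;
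- **C2.** $\mu<\nu$;
- **C3.** for some $\delta>0$ and all large $n$, $f(z_n,p)\le-\delta\|z_n-p\|^2$.

*Note.* All three conditions are used in [9].

- C1 is asserted in [9, Lemma 3.2], through a constant $L$ that no hypothesis supplies.
- C2 keeps the factor $1-\mu\beta_n/(\nu\beta_{n+1})$ of [9, (3.11)] eventually positive and away from zero, as both cases of that proof require.
- C3 is invoked in [9, (3.8)], in the stronger form $f(z_n,p)\le-\gamma\phi(p,z_n)$. By (3.1), C3 is automatic if the points $z_n$ lie in $C$.

**Algorithm 3.3.**

**Step 0.** Choose $u,x_0,x_1\in E$, $\beta_1>0$, $\mu\in(0,1)$ and sequences $\{\alpha_n\},\{\theta_n\},\{\gamma_n\}$ in $[0,1]$. Perform Steps 1–3 for $n=1,2,\dots$

**Step 1.** Compute
$$\begin{aligned}
w_n&=J^{-1}\big((1-\theta_n)Jx_n+\theta_nJx_{n-1}\big),\\
C_n&=\{x\in E:h_i(w_n)+\langle x-w_n,h_i'(w_n)\rangle\le0,\ i=1,\dots,m\},\\
z_n&=\Pi_{C_n}J^{-1}\big(Jw_n-\beta_ng(w_n)\big).
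\end{aligned}$$

**Step 2.** Compute
$$\begin{aligned}
Q_n&=\{x\in E:\langle x-z_n,Jw_n-\beta_ng(w_n)-Jz_n\rangle\le0\},\\
y_n&=\Pi_{Q_n}J^{-1}\big(Jw_n-\beta_ng(z_n)\big).
\end{aligned}$$

**Step 3.** Put

$$x_{n+1}=J^{-1}\Big(\alpha_nJu+(1-\alpha_n)\big((1-\gamma_n)Jy_n+\gamma_nJSy_n\big)\Big), \tag{3.2}$$

$$\beta_{n+1}=\min\Big\{\beta_n,\ \frac{\mu\|w_n-z_n\|}{\|g(w_n)-g(z_n)\|}\Big\}, \tag{3.3}$$

with $\beta_{n+1}=\beta_n$ if $g(w_n)=g(z_n)$.

This is [9, Algorithm 3.4], with the misprinted formula [9, (3.4)] replaced by the one used in [9, (3.12) and (3.17)]. If $w_n=z_n$, then (2.4) gives $y_n=w_n$, so this case needs no separate rule.

As in [9], we take the iteration to be defined, meaning that $g(w_n)$, $g(z_n)$ and $Sy_n$ exist. That paper defines $f$ and $S$ sometimes on $E$ and sometimes only on $C$. The proof below covers both readings.

Write $a_n=\phi(p,x_n)$. From (2.3) and $\phi(p,Sy_n)\le\phi(p,y_n)$ we get

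$$\phi(p,w_n)\le\max\{a_n,a_{n-1}\},\qquad a_{n+1}\le\alpha_n\phi(p,u)+(1-\alpha_n)\phi(p,y_n). \tag{3.4}$$

The next two lemmas concern Algorithm 3.3 in the setting of Statement 3.1. They do not use Assumption 3.2.

**Lemma 3.4.** *For every $n\ge1$,*

$$\phi(p,y_n)\le\phi(p,w_n)-\nu\|w_n-z_n\|^2+\frac{\beta_n^2}{\nu}\|g(w_n)-g(z_n)\|^2+2\beta_n\langle p-z_n,g(z_n)\rangle .$$

*Proof.* We drop the index from $w_n,z_n,y_n,\beta_n$. Convexity of the $h_i$ gives $C\subset C_n$, and (2.4) gives $C_n\subset Q_n$. So $p\in Q_n$. Applying (2.4) to $y$, and then using $y\in Q_n$, we obtain

$$\langle p-y,Jw-Jy\rangle\le\beta\langle p-y,g(z)\rangle,\qquad\langle y-z,Jw-Jz\rangle\le\beta\langle y-z,g(w)\rangle .$$

Add these inequalities and rewrite the left side by (2.2):

$$\phi(p,y)-\phi(p,w)+\phi(y,z)+\phi(z,w)\le2\beta\langle p-z,g(z)\rangle+2\beta\langle y-z,g(w)-g(z)\rangle .$$

The last term is at most $\nu\|y-z\|^2+\beta^2\|g(w)-g(z)\|^2/\nu$. Now apply (2.1) to $\phi(y,z)$ and $\phi(z,w)$. $\square$

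**Lemma 3.5.** *Suppose that $\alpha_n\to0$ and that, for some $c>0$ and all large $n$,*

$$\phi(p,y_n)\le\phi(p,w_n)-c\|w_n-p\|^2. \tag{3.5}$$

*Then $x_n\to p$ in norm.*

*Proof.* For large $n$, (3.4) and (3.5) give $a_{n+1}\le\max\{\phi(p,u),a_n,a_{n-1}\}$. Hence $\ell=\limsup a_n$ is finite. They also give

$$a_{n+1}+c\|w_n-p\|^2\le\alpha_n\phi(p,u)+\phi(p,w_n). \tag{3.6}$$

By (3.4), the right side has upper limit at most $\ell$. Choose $n_k\to\infty$ with $a_{n_k+1}\to\ell$. Then (3.6) forces $w_{n_k}\to p$ in norm. The right side of (3.6) therefore tends to $0$ along $n_k$, and so $\ell=0$. By (2.1), $x_n\to p$. $\square$

**Theorem 3.6.** *In the setting of Statement 3.1, let Assumption 3.2 hold and let $\alpha_n\to0$. Then the sequence $\{x_n\}$ of Algorithm 3.3 converges in norm to $p=\Pi_\Gamma u$.*

*Proof.* The sequence $\{\beta_n\}$ is nonincreasing, so by C1 it has a limit $\beta>0$. Thus $\mu_n=\mu\beta_n/\beta_{n+1}\to\mu$. By (3.3),
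$$\beta_n\|g(w_n)-g(z_n)\|\le\mu_n\|w_n-z_n\|.$$
By C2 we can choose $c\in(0,\beta\delta]$ with $2c<\nu-\mu^2/\nu$. For large $n$, Lemma 3.4, (2.5) and C3 give

$$\begin{aligned}
\phi(p,w_n)-\phi(p,y_n)&\ge\Big(\nu-\frac{\mu_n^2}{\nu}\Big)\|w_n-z_n\|^2+2\beta\delta\|z_n-p\|^2\\
&\ge2c\big(\|w_n-z_n\|^2+\|z_n-p\|^2\big)\ \ge\ c\|w_n-p\|^2 .
\end{aligned}$$

This is (3.5), and Lemma 3.5 applies. $\square$

**Remark 3.7.** Besides Statement 3.1 and $\alpha_n\to0$, the theorem in [9] assumes that:

- $E$ is uniformly smooth;
- each $f(x,\cdot)$ is convex and lower semicontinuous, and $g$ is bounded along bounded sequences;
- $u,x_0,x_1\in C$, and the parameters lie in $(0,1)$;
- $\sum\alpha_n=\infty$, $\ \theta_n/\alpha_n\to0$, and $0<\liminf\gamma_n\le\limsup\gamma_n<1$;
- $\sum\phi(x_n,x_{n-1})<\infty$.

Its proof also uses the demiclosedness of $I-S$ at zero. Theorem 3.6 needs none of these.

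The rest of this section is not part of the proof. It shows that each correction is needed. Every example satisfies Statement 3.1 and all the hypotheses listed in Remark 3.7. We take $\alpha_n=1/(n+1)$, $\theta_n=\alpha_n^2$ and $x_0=x_1=u$ throughout. When $C=E$ we use the single constraint $h_1\equiv-1$. In that case $C_n=Q_n=E$, and C3 holds by (3.1).

**Example 3.8** (the misprint). Formula [9, (3.4)] reads
$$Jx_{n+1}=(1-\alpha_n)Ju+\alpha_n(1-\gamma_n)Jy_n+\gamma_nJSy_n .$$
Take $C=E=\mathbb R$, $f(x,y)=x(y-x)$, $S\equiv0$, $u=1$ and $\mu=\beta_1=\gamma_n=\frac12$. Then $p=0$, $\beta_n\equiv\frac12$ and $y_n=\frac34w_n$, and C1–C3 hold. By induction, the printed formula gives
$$x_{n+1}=1-\alpha_n+\tfrac38\alpha_nw_n\in[1-\alpha_n,1].$$
So the increments are square summable, but $x_n\to1\ne p$.

The next three examples use the corrected formula (3.2).

**Example 3.9** (only C1 fails). Let $C=E$ be the Euclidean plane. Put $p=(0,1)$, $\psi(s,t)=|s|$ and

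$$f(x,y)=\langle y-x,x-p\rangle+\psi(y)-\psi(x),\qquad S(s,t)=(-s,t).$$

Then $f(x,y)+f(y,x)=-\|x-y\|^2$ and $\Gamma=\{p\}$. Choose $g(s,t)=(s+1,t-1)$ for $s\ge0$ and $g(s,t)=(s-1,t-1)$ for $s<0$. Let $u=0$, $\beta_1=\frac14$ and $\mu=\gamma_n=\frac12$. Since $(I+S)/2$ annihilates the first coordinate, we can write $x_n=(0,t_n)$ and $w_n=(0,r_n)$.

We claim that $\beta_n\le2^{-n-1}$ and $t_{n-1},t_n\in[0,\frac12-2^{-n}]$. This is true for $n=1$. Assume it for $n$, so that $r_n$ lies in the same interval. Then $\|w_n-z_n\|\le2\beta_n$. The first coordinate of $z_n$ is $-\beta_n<0$, so $\|g(w_n)-g(z_n)\|\ge2$. Hence $\beta_{n+1}\le\beta_n/2$. Moreover,

$$t_{n+1}=(1-\alpha_n)\big(r_n+\beta_n(1-\beta_n)(1-r_n)\big)\in[0,r_n+\beta_n],$$

which proves the claim. The same formula gives $|t_{n+1}-t_n|\le\alpha_n+\beta_n+\theta_n$, so the increments are square summable. Yet $\|x_n-p\|\ge\frac12$ for all $n$.

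**Example 3.10** (only C2 fails). Let $C=E=\mathbb R^2$ with the $\ell_{4/3}$ norm. The dual norm is the $\ell_4$ norm, and $J^{-1}(a,b)=(a^3,b^3)/\sqrt{a^4+b^4}$. Define $p$ and $u$ by $Jp=(\frac32,\frac32)$ and $Ju=(2,1)$. Put

$$g(x)=4(Jx-Jp),\qquad f(x,y)=\langle y-x,g(x)\rangle,\qquad S\equiv p .$$

Then $f(x,y)+f(y,x)=-2\phi(x,y)-2\phi(y,x)\le-4\nu\|x-y\|^2$, and $\Gamma=\{p\}$. Take $\beta_1=\frac12$, $\mu=\frac9{10}$ and $\gamma_n=\frac23$.

Suppose that $w_n=u$ and $\beta_n=\frac12$. Then $Jz_n=(1,2)$ and $Jy_n=(3,0)$. Since $\frac13Jy_n+\frac23Jp=Ju$, we get $x_{n+1}=u$. Also

$$\frac{\|w_n-z_n\|_{4/3}}{\|g(w_n)-g(z_n)\|_4}=\frac{\|(7,-7)\|_{4/3}}{\sqrt{17}\,\|(4,-4)\|_4}=\frac{7\sqrt2}{4\sqrt{17}}>\frac35,$$

so $\beta_{n+1}=\frac12$. By induction, C1 holds and $x_n=u\ne p$ for all $n$. By Theorem 3.6, C2 must fail.

**Example 3.11** (only C3 fails). Let $E=\mathbb R$ and $h_1(x)=x^2-1$, so that $C=[-1,1]$. Put

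$$f(x,y)=(x-12)(y-x),\qquad Sx=\min\{1,2-x\}.$$

Here $g(x)=x-12$ is Lipschitz and strongly monotone on all of $E$. The mapping $S$ is nonexpansive, $S(C)\subset C$, and $p=1$. Take $u=0$, $\mu=\beta_1=\frac12$ and $\gamma_n=\frac34$. Then $\beta_n\equiv\frac12$, so C1 and C2 hold.

If $w_n=0$, then $C_n=Q_n=\mathbb R$, $z_n=6$, $y_n=3$ and $Sy_n=-1$. Hence $x_{n+1}=(1-\alpha_n)(\frac34-\frac34)=0$. Thus $x_n=0\ne p$ for all $n$, and $f(z_n,p)=30$.

## 4. Applications

In this section $S$ and $g$ are defined on all of $E$, and $g$ is Lipschitz with constant $L>0$. As in [13], induction in (3.3) gives

$$\beta_n\ge\underline\beta:=\min\{\beta_1,\mu/L\}>0, \tag{4.1}$$

so C1 holds. This setting includes the variational inequality for a Lipschitz operator $A:E\to E^*$ that is strongly pseudomonotone on $C$: take $f(x,y)=\langle y-x,Ax\rangle$ and $g=A$.

### 4.1. Affine constraints

**Corollary 4.1.** *In the setting of Statement 3.1, let $g$ be Lipschitz, let every $h_i$ be affine, and let $\mu<\nu$ and $\alpha_n\to0$. Then the sequence $\{x_n\}$ of Algorithm 3.3 converges in norm to $p$.*

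*Proof.* Here $z_n\in C_n=C$, so C3 follows from (3.1). Apply (4.1) and Theorem 3.6. $\square$

### 4.2. Nonlinear constraints

Example 3.11 shows that Corollary 4.1 fails for nonlinear $h_i$. For regular constraints, a small initial step restores convergence. We control infeasibility through Lipschitz constraint gradients, as in [4, 5], and use the Slater point as in Robinson's error bound [10].

**Theorem 4.2.** *In the setting of Statement 3.1, let $g$ and all $h_i'$ be Lipschitz on $E$, and suppose that some $\bar x$ satisfies $h_i(\bar x)<0$ for all $i$. Given $u,x_0,x_1$, there is $\bar\beta>0$ such that the sequence $\{x_n\}$ of Algorithm 3.3 converges in norm to $p$ whenever $\beta_1\le\bar\beta$ and $\alpha_n\to0$.*

*Proof.* Let $M$ be a common Lipschitz constant of the $h_i'$. Put $\eta=-\max_ih_i(\bar x)>0$ and $R=\max\{\phi(p,u),a_0,a_1\}$.

Consider an index $n$ with $\phi(p,w_n)\le R$ and $\beta_n\le1$. Then $w_n$ and $v_n=J^{-1}(Jw_n-\beta_ng(w_n))$ lie in a bounded set that depends only on $R$ and the problem data. By (2.2) and (2.4), $\phi(p,z_n)\le\phi(p,v_n)$. So $z_n$ lies in a ball $B$ with the same dependence. We enlarge $B$ to contain $\bar x$ and call its diameter $D$.

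The function
$$G(x)=\langle p-x,g(x)\rangle+\gamma\|x-p\|^2$$
is Lipschitz on $B$, say with constant $K$. By (2.5) and (3.1), $G\le0$ on $C$. Convexity of $h_i$ and $z_n\in C_n$ give

$$h_i(z_n)\le h_i(w_n)+\langle z_n-w_n,h_i'(z_n)\rangle\le\langle z_n-w_n,h_i'(z_n)-h_i'(w_n)\rangle\le d,$$

where $d=M\|w_n-z_n\|^2$. By convexity again, the point $(\eta z_n+d\bar x)/(\eta+d)$ lies in $C\cap B$. Its distance from $z_n$ is at most $dD/\eta$. Therefore

$$G(z_n)\le\kappa\|w_n-z_n\|^2,\qquad\kappa=KMD/\eta .$$

Choose $\bar\beta\in(0,1]$ with $\bar\beta^2L^2/\nu+2\bar\beta\kappa\le\nu/2$, and let $\beta_1\le\bar\beta$. Lemma 3.4 and (4.1) yield

$$\phi(p,y_n)\le\phi(p,w_n)-\frac\nu2\|w_n-z_n\|^2-2\underline\beta\gamma\|z_n-p\|^2 .$$

So (3.5) holds with $c=\min\{\nu/4,\underline\beta\gamma\}$ at every index with $\phi(p,w_n)\le R$.

If $a_{n-1},a_n\le R$, then (3.4) shows that $n$ is such an index, and then that $a_{n+1}\le R$. By induction (3.5) holds for all $n$, and Lemma 3.5 applies. $\square$

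## 5. Conclusion

The main theorem of [9] needs a corrected update formula and the conditions C1–C3 used in its proof, none of which can simply be deleted. In that form it follows from one extragradient estimate and one upper limit. The only requirement on the averaging parameters $\alpha_n,\theta_n,\gamma_n\in[0,1]$ is $\alpha_n\to0$. For Lipschitz subgradients and constraint gradients, C1–C3 can be replaced by Slater's condition and a sufficiently small initial step, whose size depends on the data and the starting points.
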